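# Asynchronous EigenPro on randomly partitioned data tracks the preconditioned gradient flow under balanced schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncEigenPro trains a kernel machine without locks on $G$ processors, each with its own data shard and its own Nyström preconditioner. The bound stated for it by Giri, Belkin and Pandit has an error floor, gives a $\sqrt G$ speedup, and decays at a rate set by the smallest eigenvalue $\lambda_n$. We prove that, with high probability and at every batch size, the iterates follow the exactly preconditioned gradient flow up to a small relative error in mean square.

We assume a random partition, enough Nyström samples (polynomial in the critical batch size, polylogarithmic in $n$), and an explicit bound on the learning rate. This bound is much stricter if reads can see half-written updates. The schedule must have bounded delay, be independent of the mini-batches, and give all shards nearly the same total step size.

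Under these assumptions the error floor disappears, and the average loss obeys a bound that does not involve $\lambda_n$. For processors of comparable speed whose updates are read whole, the guarantees scale linearly in $G$ up to the critical batch size. The final exponential rate we obtain is sharp in the worst case.

## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be training data and let $k$ be a kernel whose matrix $\mathbf K=(k(x_i,x_j))$ is positive definite. Write $k_i=k(x_i,\cdot)$, and let $\mathcal H$ be the span of the $k_i$ with the RKHS norm $\|\cdot\|$. Ridgeless regression asks for the interpolant $f^*=\sum_i\alpha_i^*k_i$, where $\mathbf K\alpha^*=y$. It minimizes

$$\mathcal L(f)=\tfrac12\|f-f^*\|_n^2,\qquad \|g\|_n^2:=\frac1n\sum_{i=1}^n g(x_i)^2 .$$

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\mathbf K/n$. For a preconditioner of level $q$, put

$$\gamma=\lambda_{q+1},\qquad \beta=\max_i k(x_i,x_i).$$

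The ratio $\beta/\gamma$ is the critical batch size [2, 4].

Giri, Belkin and Pandit [1] introduced AsyncEigenPro for this problem. For learning rate $\eta$, batch size $m$ and delay $\tau$, their Theorem 1 bounds the squared error after $T$ updates, in a weighted norm, by

$$(1-\eta\lambda_n/2)^T\,\|\alpha_0-\alpha^*\|^2+2\eta^2\tau\,\mathcal L(f_0)/m. \tag{1}$$

The second term does not vanish, and the first is uninformative when $\lambda_n$ is tiny. Moreover, the proof changes variables with one preconditioner, while the algorithm uses $G$ different ones.

### 1.1 Main contributions

We analyze the iteration with all $G$ preconditioners. The guarantees hold with probability $1-\delta$ over a random partition and $s\gtrsim(\beta/\gamma)^5\log^3(2n/\delta)$ Nyström samples per processor. They cover the balanced, sample-independent schedules of Definition 1. Learning rates of order $1/(\beta/m+\tau\gamma)$ are allowed when updates are read whole, and smaller ones otherwise.

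**Tracking:** The iterates stay close to a deterministic flow that does not depend on $G$, $m$ or the schedule (Theorem 1).

**No error floor:** The second term of (1) is replaced by one that decays exponentially (Corollary 1). Its exponent has order $\eta\lambda_n\gamma/\lambda_1$, and this cannot be improved in general (Proposition 1).

**A rate without $\lambda_n$:** The average loss is within a constant factor of the loss of any comparator, plus a term of order $1/(\eta T)$ (Corollary 2).

**Linear speedup:** If processors have comparable speeds, updates are read whole, and $mG\le\beta/\gamma$, then the total work required by these bounds does not grow with $G$ (Corollary 3).

### 1.2 Prior work

**EigenPro:** The method is due to Ma and Belkin [3, 4], and its tuning rests on [2]. Abedsoltan et al. [5] show that one Nyström preconditioner is nearly as good as the exact one once $s$ is of order $(\beta/\gamma)^4\log^4 n$, with population eigenvalues. We borrow their description of the preconditioner by thresholded eigenvalues.

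**Asynchronous methods with delays:** Our read model comes from Hogwild! [6] and perturbed iterate analysis [7]. Without a separate preconditioner for each worker, exact convergence with linear speedup is known. See Stich, Mohtashami and Jaggi [8] for SGD, Cheung, Cole and Tao [9] for coordinate descent, and Hannah, Feng and Yin [10] for an accelerated method. Carson and Ma [11] treat randomized Gauss–Seidel in shared and distributed memory. Mahran, Maranjyan and Richtárik [12] balance unequal workers with steps proportional to computation time, an idea we use in Section 4.

**Mismatched updates:** The results above do not apply to AsyncEigenPro. Its mean update is an average of differently preconditioned shard gradients, and the corresponding operator is not self-adjoint. The iteration resembles Kaczmarz's method with a mismatched adjoint, for which Lorenz, Rose and Schöpfer [13] give conditions for convergence. Here the mismatch can be far larger than $\lambda_n$, so a norm perturbation bound is not enough. We control it through the randomness of the partition, using a small-gain argument in the sense of Zames [14].

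## 2 EigenPro with multiple preconditioners

Assume that $G$ divides $n$ and put $N=n/G$. The *setup* has two random stages. First, the indices are split uniformly at random into shards $D_1,\dots,D_G$ of size $N$. Then each processor $r$ independently draws a uniform subset $S_r\subseteq D_r$ of size $s$. On $\mathcal H$, define

$$\Sigma=\frac1n\sum_{i=1}^nk_i\otimes k_i,\qquad \Sigma_r=\frac1N\sum_{i\in D_r}k_i\otimes k_i,\qquad C_r=\frac1s\sum_{i\in S_r}k_i\otimes k_i .$$

Let $\gamma_r$ be the $(q+1)$-th largest eigenvalue of $C_r$, and let $p(\lambda)=1/\max(1,\lambda)$. The exact preconditioner and the preconditioner of processor $r$ are

$$P=p(\Sigma/\gamma),\qquad P_r=p(C_r/\gamma_r).$$

In coefficients, $P_r$ is applied through the matrix

$$\mathbf M_r=\mathbf E_r\Lambda_r^{-1}(I-s\gamma_r\Lambda_r^{-1})\mathbf E_r^\top,$$

where $(\mathbf E_r,\Lambda_r)$ is the top-$q$ eigensystem of $\mathbf K_{S_rS_r}$.

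We write $\|g\|_{P^{-1}}^2=\langle g,P^{-1}g\rangle$. This lies between $\|g\|^2$ and $\|g\|^2+\|g\|_n^2/\gamma$. Our reference trajectory is the preconditioned gradient flow

$$F(\theta)=f^*+e^{-\theta P\Sigma}(f_0-f^*),\qquad\theta\ge0 .$$

## 3 Asynchronous EigenPro

We recall Algorithm 1 of [1]. Update $t$ is made by a processor $r=r_t$, as follows.

1. Read the shared coefficients without locking. Call the result $\hat\alpha_t$, and let $\hat f_t$ be its function.
2. Draw a batch $B_t$ of $m$ indices uniformly from $D_r$, with or without replacement.
3. For each $i\in B_t$, add $c_i=-\frac{\eta_t}m(\hat f_t(x_i)-y_i)$ to coefficient $i$.
4. Subtract $\mathbf M_r\mathbf K_{S_rB_t}c$ from the coefficients in $S_r$.

In function space, this is

$$f_{t+1}=f_t-\eta_tP_{r_t}g_t,\qquad g_t=\frac1m\sum_{i\in B_t}(\hat f_t(x_i)-y_i)k_i. \tag{2}$$

As in [1, 7], reads are described by diagonal $0/1$ matrices $Q_j^t$:

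$$\hat\alpha_t=\alpha_0+\sum_{j<t}Q_j^t(\alpha_{j+1}-\alpha_j).$$

Read $t$ *tears* update $j$ if $Q_j^t\notin\{0,I\}$.

## 4 Convergence of AsyncEigenPro

**Definition 1 (Balanced schedule).** A schedule consists of rates $\eta_t\ge0$, matrices $Q_j^t$, and distributions $\pi_t$ from which the processors $r_t$ are drawn independently. It may depend on the setup, but it is fixed before the $r_t$ and $B_t$ are drawn. It is *balanced*, with nominal rate $\eta>0$ and integer latency $\tau\ge1$, if $Q_j^t=I$ for $j<t-\tau$ and

$$\Big|G\sum_{t_1\le t<t_2}\eta_t\pi_t(r)-\eta(t_2-t_1)\Big|\le\eta\tau\qquad\text{for all }r\text{ and }t_1\le t_2. \tag{3}$$

Put $\bar\eta=\sup_t\eta_t$. Let $\omega$ bound both the number of updates torn by one read and the number of reads that tear one update.

Condition (3) holds in each of the following cases.

- The rate is constant and $\pi_t$ is uniform. This gives the unbiased sampling assumed in [1].
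- The rate is constant, the order is deterministic, and the update counts of the processors never differ by more than $\tau/(2G)$.
- The order is deterministic, each processor appears in every $\tau$ consecutive updates, and $\eta_t=\eta(t-t')/G$. Here $t'$ is the previous update of the same processor, or $-1$ if there is none. Speeds may be unequal and may vary.

One gets $\omega=0$ without locks if each processor writes its block to a fresh buffer and then swaps a pointer. Different blocks may still be read at different ages.

For a discount rate $\mu$, define the total loss of the flow by

$$J(\mu)=\int_0^\infty e^{2\mu\theta}\,\|F(\theta)-f^*\|_n^2\,d\theta .$$

**Theorem 1 (Tracking the flow).** *There are absolute constants $c,C>0$ with the following property. Fix the data, $f_0\in\mathcal H$, $\delta\in(0,1)$, and $\mu$ with $-\gamma\le\mu\le\lambda_n\gamma/(4\lambda_1)$. Let $\ell=\log(2n/\delta)$. With probability at least $1-\delta$ over the setup, for every batch size and every balanced schedule with*

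$$\varepsilon:=\frac{\bar\eta\beta}{m}+\eta\tau\gamma+\omega\bar\eta\gamma\sqrt N+\Big(\frac\beta\gamma\Big)^5\frac{\ell^3}{s}\le c, \tag{4}$$

*and for every $T$,*

$$e^{2\mu\eta T}\,\mathbb E\|f_T-F(\eta T)\|_{P^{-1}}^2+\eta\sum_{t<T}e^{2\mu\eta t}\,\mathbb E\|f_t-F(\eta t)\|_n^2\le C\varepsilon J(\mu). \tag{5}$$

*The expectation is over the $r_t$ and $B_t$.*

The proof is in Appendix A.1. The corollaries and propositions below are proved in Appendix A.4.

**Remark 1 (The four terms).** The terms of $\varepsilon$ account for mini-batch noise, delay, torn reads, and disagreement between the preconditioners. None involves $\lambda_n$, and the requirement on $s$ does not grow with $G$.

**Remark 2 (Limits).** We do not claim that the fifth power or the factor $\sqrt N$ in (4) is optimal. The theorem does not cover delays that depend on the mini-batches. It also does not cover a common constant rate on processors of persistently different speeds.

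### 4.1 Rates and hyperparameter tuning

The choice of $\mu$ selects a time scale. Each corollary holds with probability at least $1-\delta$ over the setup, for all balanced schedules that satisfy (4).

**Corollary 1 (No error floor).** *For every $T$,*

$$\mathbb E\|f_T-f^*\|_{P^{-1}}^2\le\Big(2e^{-2\eta\lambda_nT}+C\varepsilon\,e^{-\eta\lambda_n\gamma T/(2\lambda_1)}\Big)\|f_0-f^*\|_{P^{-1}}^2 .$$

The coefficients converge too, since $\|\alpha-\alpha^*\|_2^2\le\|f-f^*\|^2/(n\lambda_n)$.

**Corollary 2 (A rate without $\lambda_n$).** *If the value $\eta T\ge1/\gamma$ is fixed before the setup, then*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L(f_t)\le C\min_{g\in\mathcal H}\Big\{\mathcal L(g)+\frac{\|g-f_0\|_{P^{-1}}^2}{\eta T}\Big\}.$$

This bound remains useful when noisy labels make $\|f^*\|$ very large. When $\omega=0$ and $\bar\eta=O(\eta)$, both corollaries allow $\eta$ of order $m/(\beta+m\tau\gamma)$. Torn reads do require an additional restriction.

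**Proposition 1 (Sharpness).**

*(a) Let $a\ge4$, $G\ge2$, $q=1$, $s\ge2$, and let $n$ be even. There is a kernel matrix with $\lambda_1/\gamma\ge a/2$ and $\beta/\gamma\le3a$ for which the following holds with probability at least $1-2Ge^{-s/18}$. Take uniform $\pi_t$, no delay, and a constant rate $\eta<\lambda_1/(5\lambda_n\gamma)$. Then for almost every $y$ there is $c_y>0$ with*

$$\|\mathbb E\alpha_T-\alpha^*\|_2\ge c_y\,(1-5\eta\lambda_n\gamma/\lambda_1)^T\quad\text{for all }T.$$

*(b) There are instances with $\tau=\omega=1$ in which the first, second and fourth terms of (4) are arbitrarily small, yet $\mathbb E\alpha_T$ diverges for every setup and almost every $y$.*

By (a), the second exponent in Corollary 1 has the right order. For large $a$, part (a) also shows that the rate $\eta\lambda_n/2$ in (1) fails with multiple preconditioners, even without delay.

### 4.2 Effect of the number of processors

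**Corollary 3 (Linear speedup).** *Suppose that $\omega=0$, $\tau\le C_0G$, $\bar\eta\le C_0\eta$, $mG\le\beta/\gamma$, and $s\ge(2/c)(\beta/\gamma)^5\ell^3$. Then $\eta=cm/(4C_0\beta)$ satisfies (4). With this rate, and with $\varepsilon$ bounded by $c$, the bounds of Corollaries 1 and 2 depend on $m$, $G$ and $T$ only through the number $mT$ of processed samples.*

Since $G$ processors handle samples $G$ times faster, the time needed to reach these guarantees falls by a factor $G$. The corresponding factor in [1] is $\sqrt G$.

The slower exponent of Corollary 1 matters only below relative error $O(\varepsilon)$. In that range, private preconditioners can be worse than a single one. Sharing one removes the loss.

**Proposition 2 (A shared preconditioner).** *Let all processors use $P_1$, each writing its corrections to its own copy of the Nyström coefficients. With probability at least $1-\delta$, every balanced schedule with $\omega=0$ and (4) satisfies*

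$$\mathbb E\|f_T-f^*\|_{P^{-1}}^2\le Ce^{-\eta\lambda_nT/2}\|f_0-f^*\|_{P^{-1}}^2 .$$

This easier case is in line with [8, 11]. We include it for comparison with (1).

## A Proofs

Dividing $k$ and $\mu$ by $\gamma$ and multiplying all learning rates by $\gamma$ leaves the functions $f_t$ and the claim unchanged. So we assume $\gamma=1$ in A.1–A.3. Then $1\le\lambda_1\le\beta$ and $|\mu|\le1$.

The symbol $\lesssim$ hides absolute constants, $\operatorname{avg}$ is the average over $r$, and $r(j)$ is the shard that contains $j$. Put

$$\kappa=\beta\sqrt{\ell/s},\qquad\rho=\beta^2\ell/N\le\kappa^2,\qquad h=4\eta\tau .$$

Summing (3) over $r$ for a single update gives $\bar\eta\le2\eta\tau$. Hence (4) implies

$$\kappa^2\beta^3\ell^2\le\varepsilon,\qquad\bar\eta\le h\le4\varepsilon. \tag{6}$$

**Definition 2 (Norms on paths).** For a tuple $w=(w_r)\in\mathcal H^G$, let $|w|^2=\operatorname{avg}\|w_r\|^2$. For a path of vectors or tuples, $\|w\|_p$ is the $L^p(0,\infty)$ norm of $e^{\mu\theta}w(\theta)$. Paths are zero where they are not defined. Let

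$$\|w\|_V=\inf\{\|w'\|_1+\rho^{-1/2}\|w''\|_2:\ w=w'+w''\}.$$

This norm separates a short transient from a long tail of small amplitude. We use three of its properties.

- It is monotone under pointwise domination of $|w(\theta)|$.
- If $|d(\theta)|\le\int_{\theta-h}^{\theta+h}|w|$, then $\|d\|_V\lesssim h\|w\|_V$ and $\|d\|_2\lesssim h\|w\|_2$. This is Young's inequality, since $|\mu|h\le1$.
- With $\varphi(\theta)=\min(1+\theta,1/\rho)$,

$$\|w\|_V\lesssim\sqrt\ell\,\|\sqrt\varphi\,w\|_2. \tag{7}$$

To see (7), split $w$ at $1+\theta=1/\rho\le n$ and apply Cauchy–Schwarz to the first part.

**Lemma 1 (Energy estimates).** *Let $B\succ0$ be self-adjoint on $\mathcal H$. In (1)–(3), assume $B\succeq2\mu I$.*

1. *If $\dot Z=-BZ+w+B^{1/2}w'$, then $\|Z\|_\infty+\|B^{1/2}Z\|_2\lesssim\|Z(0)\|+\|w\|_1+\|w'\|_2$.*
2. *$\|\sqrt\theta\,Be^{-\theta B}u\|_2\le\|B^{1/2}e^{-\theta B}u\|_2\le\|u\|$.*
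3. *The operators $B(i\nu-\mu+B)^{-1}$, $\nu\in\mathbb R$, have norm at most $2$. Some $O(n^2)$ of them approximate all the others to within $1/n$.*
4. *If $B_r\succeq0$ and $\operatorname{avg}B_r\preceq B$, then $\|B^{-1/2}\operatorname{avg}B_r^{1/2}w_r\|\le|w|$.*

*Proof.* (1) Differentiate $\|e^{\mu\theta}Z\|^2$, use $B-\mu\succeq B/2$, and integrate.

(2) For an eigenvalue $a$, the claim reads $\frac{a^2}{4(a-\mu)^2}\le\frac a{2(a-\mu)}\le1$. This holds because $a\le2(a-\mu)$.

(3) Each eigenvalue traces a circle through $0$ of diameter $a/(a-\mu)\le2$. So the curve of operators has length at most $2\pi n$.

(4) The adjoint map $u\mapsto(B_r^{1/2}B^{-1/2}u)_r$ is a contraction. □

**Definition 3 (Shard operators).** Let $\bar P_r=p(\Sigma_r)$, and define

$$A=P\Sigma=\min(\Sigma,1),\qquad A_r=\bar P_r\Sigma_r=\min(\Sigma_r,1),\qquad H=\operatorname{avg}A_r,$$

$$W=I-P,\quad\bar W_r=I-\bar P_r,\quad W_r=\frac{I-P_r}{\gamma_r},\quad\Omega_r=\bar W_r-W_r,\quad\Gamma_r=\bar P_r(C_r-\Sigma_r).$$

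Write $\mathbf Au=(A_ru)_r$. Since $0\preceq A_r\preceq I$, we have $|\mathbf Au|\le\|H^{1/2}u\|$. Finally, let

$$(\mathcal Su)(\theta)=\mathbf Ae^{-\theta H}u,\qquad[u]=\|\mathcal Su\|_V,\qquad(\mathcal S*w)(\theta)=\int_0^\theta\mathbf Ae^{-(\theta-\theta')H}w(\theta')\,d\theta',$$

and $J_u=\|\Sigma^{1/2}e^{-\theta A}u\|_2^2$. Thus $J_{f_0-f^*}=J(\mu)$, and Lemma 1(2) gives $J_u\le\|u\|_{P^{-1}}^2$.

**Definition 4 (Mean iteration).** Let $\chi_j^t=1$ if $Q_j^t=I$, and $\chi_j^t=0$ otherwise. Take a start $u_0$, inputs $z_t\in\mathcal H$, and numbers $\chi^t\in\{0,1\}$ with $\chi^t=1$ for $t\ge\tau$. The mean iteration is

$$u_{t+1}=u_t-\eta_t\sum_r\pi_t(r)P_r\Sigma_r\hat u_t,\qquad\hat u_t=\chi^tu_0+\sum_{j<t}\chi_j^t(u_{j+1}-u_j)+z_t. \tag{8}$$

We measure sequences by the Hilbert seminorms

$$\Phi(u)^2=e^{2\mu\eta T}\|u_T\|_{P^{-1}}^2+\eta\sum_{t<T}e^{2\mu\eta t}\|u_t\|_n^2,\qquad Y(\hat u)^2=\sum_{t<T}e^{2\mu\eta t}\eta_t\sum_r\pi_t(r)\|\Sigma_r^{1/2}\hat u_t\|^2 .$$

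### A.1 Proof of Theorem 1

We split the error into responses of the mean iteration to the initial error, the sampling noise, and the torn reads. Lemma 5 bounds each response. Fix a setup for which Lemmas 3 and 4 hold.

Put $u_t=f_t-f^*$, $\hat u_t=\hat f_t-f^*$, and $\mathcal Y=\mathbb E\,Y(\hat u)^2<\infty$. Let $z_t$ be the sum of the visible parts of the updates torn by read $t$. Define

$$\xi_t=-\eta_tP_{r_t}g_t+\eta_t\sum_r\pi_t(r)P_r\Sigma_r\hat u_t .$$

Since $\hat u_t$ depends only on earlier draws, the $\xi_t$ are martingale differences. By linearity, $(u,\hat u)$ is the sum of the following solutions of (8):

1. the solution with start $f_0-f^*$, $\chi^t\equiv1$, and no input;
2. for each $j<T$, the solution started at time $j+1$ from $\xi_j$, with $\chi^t=\chi_j^t$ and no input;
3. the solution with start $0$ and input $z$.

Definition 1 is invariant under time shifts, so Lemma 5 applies to all of them.

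**Sampling noise.** The $j$-th solution in item 2 is a deterministic linear function of $\xi_j$. These solutions are therefore orthogonal in mean square for $\Phi^2+Y^2$. Bound each variance by the corresponding second moment and apply Lemma 5(b). Their total contribution is at most a constant times

$$\sum_{j<T}e^{2\mu\eta j}\eta_j^2\,\mathbb E\big(\|P_{r_j}g_j\|_{P^{-1}}^2+\kappa^2\beta\,[P_{r_j}g_j]^2\big).$$

Let $\varrho_j^2=\frac1m\sum_{i\in B_j}\hat u_j(x_i)^2$. Condition on the past and on $r_j=r$. Then $\mathbb E\varrho_j^2=\|\Sigma_r^{1/2}\hat u_j\|^2$, and Lemma 3(1) gives

$$\mathbb E\|P_rg_j\|_{P^{-1}}^2\le4\,\mathbb E\|P^{1/2}g_j\|^2\le4(\beta/m+2)\,\mathbb E\varrho_j^2 .$$

Lemma 4(2) and the triangle inequality give $[P_rg_j]\lesssim\beta\ell\varrho_j$. By (6), the contribution is at most a constant times

$$\bar\eta\,(\beta/m+1+\kappa^2\beta^3\ell^2)\,\mathcal Y\lesssim\varepsilon\mathcal Y .$$

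**Torn reads.** Any subset of the batch coefficients of update $j$ defines a function of norm at most $\eta_j\sqrt\beta\varrho_j$. Since $\|\mathbf M_r\mathbf K_{S_rS_r}\mathbf M_r\|\le1/(s\gamma_r)$, its Nyström coefficients have Euclidean norm at most $\eta_j\|g_j\|/\sqrt{s\gamma_r}$. Also $\|\mathbf K_{S_rS_r}\|\le s\beta$ and $\|g_j\|\le\sqrt\beta\varrho_j$. So every visible part of update $j$ has norm $\lesssim\eta_j\beta\varrho_j$.

Using $\Sigma_r\preceq\beta I$ and the definition of $\omega$, we get $\mathbb E\,Y(z)^2\lesssim\omega^2\bar\eta^2\beta^3\mathcal Y$. By Lemma 5(c), item 3 contributes at most a constant times

$$\omega^2\bar\eta^2N(\beta^4/s)\,\mathcal Y\le\varepsilon\mathcal Y .$$

**Conclusion.** Adding Lemma 5(a) gives $\mathcal Y\lesssim J(\mu)+\varepsilon\mathcal Y$. For small $c$, it follows that $\mathcal Y\lesssim J(\mu)$. With $\bar u_t=F(\eta t)-f^*$, the same three bounds give

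$$\mathbb E\,\Phi(u-\bar u)^2\lesssim\varepsilon J(\mu)+\varepsilon\mathcal Y\lesssim\varepsilon J(\mu).$$

This is (5). □

### A.2 Results for the preconditioners

**Lemma 2 (Sampling).** *Let $t\ge1$. Each statement fails with probability at most $2n^2e^{-t}$.*

1. *Given Hilbert space vectors of norm at most $a$, the mean of a uniform subset of size $s'$ is within $O(a\sqrt{t/s'})$ of the full mean.*
2. *For a fixed vector $u$, possibly complex, $|((\Sigma_r-\Sigma)u)_r|^2\le16t(\beta/N)\|\Sigma^{1/2}u\|^2$. The same holds for a fixed path, in the norm $\|\cdot\|_2$.*
3. *Fix the partition. Let $X_1,\dots,X_n$ be matrices with dimensions at most $n^2$ and norms at most $a$. Suppose that $\frac sN\sum_jX_jX_j^*$ and $\frac sN\sum_jX_j^*X_j$ have norms at most $\sigma^2$. Then $\sum_r\sum_{j\in S_r}X_j$ is within $O(\sigma\sqrt t+at)$ of its mean.*

*Proof.* We use the following inequality [15, Theorem 3.5]. A Hilbert space martingale that starts at $0$ and has increments bounded by $a_i$ exceeds $(2t\sum a_i^2)^{1/2}$ in norm with probability at most $2e^{-t}$.

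For (1), reveal the subset one element at a time. The increments of the Doob martingale are at most $2a/s'$.

For (2), let $w_i=\langle k_i,u\rangle k_i$, ordered by decreasing norm, and let $\mathbf e_r$ be the standard basis of $\mathbb R^G$. Reveal the labels $r(i)$ in this order, and consider the Doob martingale of $\sum_i\mathbf e_{r(i)}\otimes w_i$. As in [16], two values of $r(i)$ can be coupled by one swap with a later index. So the increments are at most $2\sqrt2\|w_i\|$, and

$$\sum_r\Big\|\sum_{i\in D_r}w_i-\frac1G\sum_iw_i\Big\|^2\le16t\sum_i\|w_i\|^2\le16t\beta n\|\Sigma^{1/2}u\|^2 .$$

Now divide by $GN^2$.

Statement (3) is the matrix Bernstein inequality [17, Theorem 1.6]. Its proof bounds the expected trace exponential of the sum, which is a convex function. It therefore holds for sampling without replacement in each shard [18, Theorem 4], [19]. □

We apply Lemma 2 to $O(n^3)$ events, with $t$ a large constant multiple of $\ell$. Events about the $S_r$ are taken conditionally on the partition. All of them hold together with probability at least $1-\delta$. The first ones, from Lemma 2(1), are

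$$\|\Sigma_r-\Sigma\|_{\rm HS}\lesssim\sqrt\rho,\qquad\|C_r-\Sigma_r\|_{\rm HS}\lesssim\kappa\qquad\text{for all }r. \tag{9}$$

**Lemma 3 (Comparing preconditioners).** *Assume (9).*

1. *$\Sigma_r\preceq2P^{-1}\preceq2\lambda_1I$, $\ P/2\preceq P_r\preceq2P$, and $H\succeq\Sigma/(2\lambda_1)\succeq2\mu I$.*
2. *The operators $\bar P_r^{-1}-P^{-1}$, $\bar P_r-P$ and $A_r-H$ have norm $\lesssim\sqrt\rho$. Hence $\|\bar P_rP^{-1}\|\lesssim1$.*
3. *$|\gamma_r-1|$, $\|P_r\bar P_r^{-1}-I\|$ and $\|\Omega_r\|$ are $\lesssim\kappa$. Also $\|P^{1/2}(P^{-1}-P_r^{-1})\|\lesssim\kappa\sqrt\beta$.*
4. *$P^{-1}=I+\Sigma W$, $\ \bar P_r^{-1}=I+\Sigma_r\bar W_r$, and $P_r^{-1}=I+C_rW_r$. For any $g$, the vector $v=P_rg$ satisfies*

$$v=\bar P_rg+(A_r\Omega_r-\Gamma_rW_r)v. \tag{10}$$

*Proof.* If $\psi$ is 1-Lipschitz and $B,B'$ are self-adjoint, then $\|\psi(B)-\psi(B')\|_{\rm HS}\le\|B-B'\|_{\rm HS}$. This follows by expanding both sides in the two eigenbases. Applying it to $\max(1,\cdot)$, $p$ and $\min(1,\cdot)$ gives (2).

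Weyl's inequality gives $|\gamma_r-1|\lesssim\kappa$. Therefore $\gamma_rP_r^{-1}=\max(\gamma_r,C_r)$ is within $O(\kappa)$ of both $\bar P_r^{-1}$ and $P^{-1}$. Together with $I\preceq P^{-1}\preceq\lambda_1I$, this gives (3) and the bounds on $P_r$ in (1). The rest of (1) follows from $\Sigma\preceq P^{-1}$ and $A_r\succeq\Sigma_r/(2\lambda_1)$.

The three identities in (4) restate $1/p(\lambda)=1+\lambda(1-p(\lambda))$. They give

$$\bar P_r^{-1}v=g+\big(\Sigma_r\Omega_r-(C_r-\Sigma_r)W_r\big)v,$$

which is (10). □

Part (2) and the bounds on $\Sigma_r$ and $H$ use only the partition. The next lemma is the main step. Its constants do not depend on $\lambda_n$.

**Lemma 4 (Response to the mismatch).** *With probability at least $1-\delta$, (9) holds together with the following.*

1. *For every path $w$ of tuples,*
$$\|\mathcal S*\operatorname{avg}A_rw_r\|_V\lesssim\|w\|_V,\qquad\|\mathcal S*\operatorname{avg}\Gamma_rw_r\|_V\lesssim\kappa\beta\ell\,\|w\|_V .$$
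2. *$[f_0-f^*]\lesssim\ell\sqrt{\beta J(\mu)}$, and $[P_{r(j)}k_j]\lesssim\beta\ell$ for all $j$.*

*Proof.* Let $L:\mathcal H^G\to\mathcal H$ be linear. To show $\|\mathcal S*Lw\|_V\le a\|w\|_V$, it suffices to prove

$$[Lw]\le a|w|\ \text{ for tuples},\qquad\|\mathcal S*Lw\|_2\le a\|w\|_2\ \text{ for paths}. \tag{11}$$

Indeed, the first bound handles the $L^1$ part of $w$ by Minkowski's inequality, and the second handles the $L^2$ part.

**Step 1: inputs through $A_r$.** Let $\Delta_r=A_r-H$. For a vector $u$,

$$\mathcal SA_{r'}u=(H^2e^{-\theta H}u)_r+(\Delta_rHe^{-\theta H}u)_r+\mathcal S\Delta_{r'}u .$$

The first term has $L^1$ norm $\lesssim\|u\|$, because $\sup_{0\le a\le1}a^2e^{-\theta a/2}\lesssim\min(1,\theta^{-2})$. The other two have $L^2$ norm $\lesssim\sqrt\rho\|u\|$, by Lemmas 1(2) and 3(2). Hence

$$[A_{r'}u]\lesssim\|u\|. \tag{12}$$

The second bound in (11) follows from Lemma 1(4) and 1(1) with $B=H$. This proves the first inequality in (1).

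**Step 2: removing the partition from $H$.** Lemma 2(2) needs vectors that do not depend on the partition, so we compare $H$ with $A$. Define

$$\mathcal Dw=\operatorname{avg}P(\bar P_r^{-1}-P^{-1})w_r=\operatorname{avg}P(\Sigma_r\bar W_r-\Sigma W)w_r .$$

Then $A-H=\mathcal D\mathbf A$, and

$$\|\mathcal Dw\|\lesssim\sqrt\rho\,|w|,\qquad\|H^{-1/2}\mathcal Dw\|\lesssim\beta|w|. \tag{13}$$

The first bound is Lemma 3(2). For the second, $P$ commutes with $\Sigma$, so Lemma 1(4) gives $\|\Sigma^{-1/2}\mathcal Dw\|\lesssim\sqrt\beta|w|$. Then use $H\succeq\Sigma/(2\beta)$. We also have the identity

$$A_ru=\bar P_rP^{-1}Au+\bar P_r(\Sigma_r-\Sigma)u. \tag{14}$$

**Step 3: fixed starting vectors.** Define the Hilbert norm $\|u\|_\sharp=\|\sqrt\varphi\,\mathcal Su\|_2$. By (7) and Lemma 1(2),

$$[u]\lesssim\sqrt\ell\,\|u\|_\sharp,\qquad\|u\|_\sharp\le\rho^{-1/2}\|u\| .$$

Let $u$ be $f_0-f^*$ or one of the $Pk_j$, and let $U(\theta)=e^{-\theta A}u$. This path does not depend on the setup. Lemmas 1(2) and 2(2) give

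$$\|\sqrt{1+\theta}\,AU\|_2^2\lesssim J_u,\qquad\|((\Sigma_r-\Sigma)U)_r\|_2^2\lesssim\rho J_u/\beta .$$

By (14), $\|\sqrt\varphi\,\mathbf AU\|_2\lesssim\sqrt{J_u}$. Splitting $AU$ at $1+\theta=\beta/\rho\le n$ also gives $\mathbf AU=w'+w''$, with

$$\|w'\|_1\lesssim\sqrt{\ell J_u},\qquad\|w''\|_2\lesssim\sqrt{\rho J_u/\beta}.$$

Duhamel's formula reads $\mathcal Su=\mathbf AU+\mathcal S*\mathcal D\mathbf AU$. By (13) and Lemma 1(1), the last term has $L^2$ norm at most a constant times

$$\sqrt\rho\,\|w'\|_1+\beta\|w''\|_2\lesssim\sqrt{\rho\beta\ell J_u}.$$

Since $\varphi\le1/\rho$, we conclude that $\|u\|_\sharp\lesssim\sqrt{\beta\ell J_u}$. This proves the first claim in (2). Moreover, $J_{Pk_j}\le\beta$ and $\|(\bar P_r-P)k_j\|\lesssim\sqrt{\rho\beta}$, so

$$\|\bar P_rk_j\|_\sharp\lesssim\beta\sqrt\ell. \tag{15}$$

**Step 4: one input through $\Gamma_r$.** Given the partition, $\Gamma_r$ is the centered mean over $j\in S_r$ of the rank-one maps $u\mapsto\langle k_j,u\rangle\bar P_rk_j$. View them as maps from $(\mathcal H,\|\cdot\|)$ to $(\mathcal H,\|\cdot\|_\sharp)$. By (15), their Hilbert–Schmidt norms are $\lesssim\beta^{3/2}\sqrt\ell$. Lemma 2(1) gives $\|\Gamma_ru\|_\sharp\lesssim\kappa\sqrt{\beta\ell}\,\|u\|$ for all $u$. Hence

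$$[\Gamma_ru]\lesssim\kappa\sqrt\beta\,\ell\,\|u\|. \tag{16}$$

Apply (10) with $g=k_j$, and use (12), (15) and (16). This proves the second claim in (2).

**Step 5: sustained inputs through $\Gamma_r$.** Put $\Gamma w=\operatorname{avg}\Gamma_rw_r$ and $\mathcal T_\nu=\mathbf A(i\nu-\mu+H)^{-1}$. Then $\|\mathcal T_\nu H^{1/2}\|\le2$. By (11), (16) and Plancherel's theorem, it remains to prove

$$\sup_\nu\|\mathcal T_\nu\Gamma\|\lesssim\kappa\beta\sqrt\ell. \tag{17}$$

We first bound the tuples $a_j=\mathcal T_\nu\bar P_{r(j)}k_j$. Let $u=(i\nu-\mu+A)^{-1}Pk_j$. Then $\|Au\|\le2\sqrt\beta$. Since $\|\Sigma^{-1/2}k_j\|\le\sqrt n$, the vector

$$\Sigma^{1/2}u=A(i\nu-\mu+A)^{-1}\Sigma^{-1/2}k_j$$

has norm at most $2\sqrt n$. Apply Lemma 2(2) for every $j$ and every frequency in the net of Lemma 1(3) for $A$. Moving to the net changes $\Sigma^{1/2}u$ by at most $n^{-1/2}$, and hence changes $((\Sigma_r-\Sigma)u)_r$ by $O(\sqrt{\beta/n})$. So (14) gives $|\mathbf Au|^2\lesssim\beta G\ell$ for all $\nu$ and $j$.

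By the resolvent identity, $\mathcal T_\nu Pk_j=\mathbf Au+\mathcal T_\nu\mathcal D\mathbf Au$. Then (13) gives $|\mathcal T_\nu Pk_j|^2\lesssim\beta^3G\ell$. Next, $\bar P_r-P=W-\bar W_r$, where $W^2\preceq\Sigma\preceq2\beta H$ and $\bar W_r^2\preceq A_r\preceq GH$. So $|\mathcal T_\nu(\bar P_r-P)k_j|^2\lesssim\beta^2+G\beta$. Altogether,

$$|a_j|^2\lesssim\beta^3G\ell\qquad\text{for all }\nu\text{ and }j. \tag{18}$$

Now fix the partition and $\nu$. The operator $\mathcal T_\nu\Gamma$ is the centered sum, over the Nyström indices, of the maps

$$X_jw=(Gs)^{-1}\langle k_j,w_{r(j)}\rangle\,a_j$$

on $(\mathcal H^G,|\cdot|)$. The functional $w\mapsto\langle k_j,w_{r(j)}\rangle$ has norm at most $\sqrt{G\beta}$. From (18) and $\Sigma_r\preceq\beta I$,

$$\|X_j\|\lesssim\frac{\beta^2\sqrt\ell}s,\qquad\Big\|\frac sN\sum_jX_j^*X_j\Big\|\le\frac{\beta\max_j|a_j|^2}{Gs}\lesssim\frac{\beta^4\ell}s .$$

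For the other variance, we use

$$\frac1n\sum_j\bar P_{r(j)}k_j\otimes\bar P_{r(j)}k_j=\operatorname{avg}\bar P_r\Sigma_r\bar P_r\preceq H. \tag{19}$$

It gives $\frac sN\sum_jX_jX_j^*\preceq\frac\beta s\mathcal T_\nu H\mathcal T_\nu^*\preceq\frac{4\beta}sI$. Lemma 2(3) now yields

$$\|\mathcal T_\nu\Gamma\|\lesssim\beta^2\ell/\sqrt s=\kappa\beta\sqrt\ell$$

on the net of Lemma 1(3) for $H$. Finally, (19) implies $\|H^{-1/2}\bar P_{r(j)}k_j\|\le\sqrt n$, so $\|H^{-1/2}\Gamma\|\le2\sqrt{n\beta}$. Leaving the net therefore costs at most $2\sqrt{\beta/n}\lesssim\kappa$. This proves (17). □

### A.3 Results for the mean iteration

**Lemma 5 (Mean iteration).** *Assume (4) and the conclusions of Lemma 4. Solutions of (8) satisfy the following.*

- *(a) If $u_0=f_0-f^*$, $\chi^t\equiv1$ and $z=0$, then $Y(\hat u)^2\lesssim J(\mu)$ and $\Phi(u-\bar u)^2\lesssim\varepsilon J(\mu)$. Here $\bar u_t=e^{-\eta tA}u_0$.*
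- *(b) If $z=0$, then $\Phi(u)+Y(\hat u)\lesssim\|u_0\|_{P^{-1}}+\kappa\sqrt\beta\,[u_0]$.*
- *(c) If $u_0=0$, then $\Phi(u)+Y(\hat u)\lesssim\sqrt{\beta N/s}\;Y(z)$.*

*Proof.* Let $\iota=0$ if $\chi^t\equiv1$, and $\iota=1$ otherwise.

**Step 1: an exact embedding in continuous time.** Give processor $r$ the clock

$$c_r(t)=G\sum_{j<t}\eta_j\pi_j(r),$$

and let $I_{t,r}=[c_r(t),c_r(t+1))$. By (3), $|c_r(t)-\eta t|\le\eta\tau$. On $[0,\eta(T+\tau)]$, define

$$\dot U=-\operatorname{avg}v_r,\qquad U(0)=u_0,\qquad v_r=P_r\Sigma_r\hat U_r .$$

Here $(\hat U_r,z_r)=(\hat u_t,z_t)$ on $I_{t,r}$ for $t<T$, and $(\hat U_r,z_r)=(U,0)$ after time $c_r(T)$. By construction,

$$u_{t+1}-u_t=-\operatorname{avg}\int_{I_{t,r}}v_r .$$

Write $\hat U_r=U+d_r+z_r$. If $\theta\in I_{t,r}$, then $|\theta-\eta t|\le2\eta\tau$. Read $t$ contains all updates before $t-\tau$ and none from $t$ on. Therefore

$$d_r(\theta)=\operatorname{avg}_{r'}\int_{\theta-h}^{\theta+h}\sigma_{rr'}(\theta,\theta')\,v_{r'}(\theta')\,d\theta'-(1-\chi^t)u_0, \tag{20}$$

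with scalars $\sigma_{rr'}\in\{0,\pm1\}$. The last term occurs only for $\theta\le h$. After time $c_r(T)$ we have $d_r=0$.

Let $Y_*=\|(\Sigma_r^{1/2}\hat U_r)_r\|_2$ and $\Pi=\|(\Sigma_r^{1/2}z_r)_r\|_2$. Since $|I_{t,r}|=G\eta_t\pi_t(r)$, we have $Y(\hat u)\lesssim Y_*$ and $\Pi\lesssim Y(z)$.

**Step 2: the velocity.** By (10),

$$v_r=A_r(U+d_r+z_r+\Omega_rv_r)-\Gamma_rW_rv_r .$$

Hence, on our time interval,

$$\mathbf AU=\mathcal Su_0-\mathcal S*\operatorname{avg}A_r(d_r+z_r+\Omega_rv_r)+\mathcal S*\operatorname{avg}\Gamma_rW_rv_r .$$

By Lemma 1 and $A_r\preceq\Sigma_r$, the term containing $z_r$ has $L^2$ norm $\lesssim\Pi$. Also $v_r=P_r\bar P_r^{-1}A_r\hat U_r$, so

$$|v|\lesssim|\mathbf AU|+|d|+|(\Sigma_r^{1/2}z_r)_r| .$$

Lemma 4(1) and (20) now give

$$\|v\|_V\lesssim[u_0]+\iota h\|u_0\|+\rho^{-1/2}\Pi+(h+\kappa\beta\ell)\|v\|_V .$$

The norm $\|v\|_V$ is finite, and $h+\kappa\beta\ell$ is small by (6). Thus

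$$\|v\|_V\lesssim[u_0]+\iota\|u_0\|+\rho^{-1/2}\Pi. \tag{21}$$

**Step 3: the distance to the flow.** Let $Z=P^{-1/2}(U-e^{-\theta P\Sigma}u_0)$ and $B=P^{1/2}\Sigma P^{1/2}$. From $P^{-1}v_r=\Sigma_r\hat U_r+(P^{-1}-P_r^{-1})v_r$, we get

$$\dot Z=-BZ-P^{1/2}\operatorname{avg}\Sigma_r(d_r+z_r)-\mathcal Ev,\qquad\mathcal Ew:=P^{1/2}\operatorname{avg}(P^{-1}-P_r^{-1})w_r .$$

Lemma 3(3) gives $\|\mathcal Ew\|\lesssim\kappa\sqrt\beta|w|$. Since $\operatorname{avg}C_r\preceq(N/s)\Sigma$, Lemmas 3(4) and 1(4) also give

$$\|B^{-1/2}\mathcal Ew\|=\|\Sigma^{-1/2}\operatorname{avg}(\Sigma W-C_rW_r)w_r\|\lesssim\sqrt{\beta N/s}\,|w|=\kappa\sqrt\beta\,\rho^{-1/2}|w| .$$

These two bounds match the two parts of the $V$-norm. Put $E=\|Z\|_\infty+\|B^{1/2}Z\|_2$ and $D=\|(\Sigma_r^{1/2}d_r)_r\|_2$. Lemma 1 and the triangle inequality give

$$E\lesssim D+\Pi+\kappa\sqrt\beta\,\|v\|_V,\qquad Y_*\le\sqrt{J_{u_0}}+E+D+\Pi .$$

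By Lemma 3(1), $\|P^{-1/2}v\|_2\lesssim Y_*$ and $D\lesssim\|P^{-1/2}d\|_2$. So (20) gives $D\lesssim hY_*+\iota\|u_0\|_{P^{-1}}$. Insert (21) and absorb $hY_*$. With

$$\Theta=\kappa\sqrt\beta\,[u_0]+\iota\|u_0\|_{P^{-1}}+\sqrt{\beta N/s}\;\Pi,$$

we obtain

$$Y_*\lesssim\sqrt{J_{u_0}}+\Theta,\qquad E\lesssim h\sqrt{J_{u_0}}+\Theta. \tag{22}$$

**Step 4: back to the iterates.** For $t\le T$ and $\theta\in[\eta t,\eta t+\eta]$,

$$\|u_t-U(\theta)\|_{P^{-1}}+\|\bar u_t-e^{-\theta P\Sigma}u_0\|_{P^{-1}}\lesssim\int_{(\theta-h)_+}^{\theta+h}\Big(|P^{-1/2}v|+\|\Sigma^{1/2}e^{-\theta'P\Sigma}u_0\|\Big)d\theta' .$$

Use Cauchy–Schwarz at $\theta=\eta T$. For the sum in $\Phi$, use Young's inequality and $\|\cdot\|_n\lesssim\|\cdot\|_{P^{-1}}$. This gives $\Phi(\bar u)\lesssim\|u_0\|_{P^{-1}}$ and

$$\Phi(u-\bar u)\lesssim E+\sqrt h\,\big(Y_*+\sqrt{J_{u_0}}\big)\lesssim\sqrt{hJ_{u_0}}+\Theta. \tag{23}$$

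Parts (b) and (c) follow from (22) and (23). In case (a), Lemma 4(2) and (6) give $\Theta^2\lesssim\kappa^2\beta^2\ell^2J(\mu)\le\varepsilon J(\mu)$, which completes the proof. □

### A.4 Proofs of the corollaries and propositions

**Corollary 1.** Take $\mu=\lambda_n\gamma/(4\lambda_1)$ in (5). Use $J(\mu)\le\|f_0-f^*\|_{P^{-1}}^2$ and

$$\|F(\theta)-f^*\|_{P^{-1}}\le e^{-\lambda_n\theta}\|f_0-f^*\|_{P^{-1}}.\qquad\square$$

**Corollary 2.** Let $\theta=\eta T$ and $\mu=-1/\theta$. Let $a_i=\min(\lambda_i,\gamma)$, and let $b_i$ be the coordinates of $P^{-1/2}(f_0-f^*)$ in an eigenbasis of $\Sigma$. Minimizing coordinate by coordinate,

$$2J(\mu)=\sum_i\frac{\theta a_ib_i^2}{1+\theta a_i}=\min_g\big\{\|g-f_0\|_{P^{-1}}^2+2\theta\mathcal L(g)\big\}.$$

Since $\eta a_i\le1$, comparison with the integral gives $\eta\sum_{t<T}\|F(\eta t)-f^*\|_n^2\le e^4J(\mu)$. The weights in (5) are at least $e^{-2}$. So $\eta\sum_{t<T}\mathbb E\mathcal L(f_t)\lesssim J(\mu)$. Divide by $\theta$. □

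**Corollary 3.** The first two terms of (4) are at most $c/4$ each. The third is zero, and the fourth is at most $c/2$. Also $\eta T=cmT/(4C_0\beta)$. □

**Proposition 1.** Let $\mathbf B$ be block diagonal with blocks $I-\mathbf M_r\mathbf K_{D_rD_r}$, where $\mathbf M_r$ is padded with zeros. For uniform $\pi_t$, the mean coefficient update is $-\frac\eta n\mathbf B\mathbf K(\hat\alpha_t-\alpha^*)$.

Both examples have $q=1$ and $\mathbf K=\mathbf K_0+\sigma I$, with $\mathbf K_0$ of rank two. The top Nyström eigenvalues will be simple, so $\mathbf B$ is continuous at $\sigma=0$. There are finitely many setups, so one small $\sigma>0$ serves for all of them.

(a) Split the indices into two clusters of size $n/2$, and let $\mathbf K_0=\operatorname{diag}(a\mathbf 1\mathbf 1^\top,\mathbf 1\mathbf 1^\top)$. Then

$$\lambda_1=\frac a2+\frac\sigma n,\qquad\gamma=\frac12+\frac\sigma n,\qquad\lambda_n=\frac\sigma n .$$

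Let $s_r$ be the number of points of $S_r$ in the first cluster. By Hoeffding's inequality [18], all $s_r$ lie in $[s/3,2s/3]$ with the stated probability. In that case $\vartheta_r:=(s-s_r)/(as_r)\in(0,2/a]$.

Let $\mathbf d_r$ and $\mathbf s_r$ be the indicator vectors of the first cluster within $D_r$ and $S_r$. At $\sigma=0$,

$$\mathbf B_0=I-\sum_r\frac{1-\vartheta_r}{s_r}\,\mathbf s_r\mathbf d_r^\top .$$

This matrix is invertible, and $\mathbf d_r^\top\mathbf B_0=\vartheta_r\mathbf d_r^\top$. As $\sigma\to0$, we have $\sigma(\mathbf B\mathbf K)^{-1}\to\Pi_0\mathbf B_0^{-1}$, where $\Pi_0$ is the orthogonal projection onto $\ker\mathbf K_0$. The weights $w_r=2\mathbf 1^\top\mathbf d_r/n$ sum to one, and

$$\mathbf d_r^\top\Pi_0\mathbf B_0^{-1}=\frac{\mathbf d_r^\top}{\vartheta_r}-w_r\sum_{r'}\frac{\mathbf d_{r'}^\top}{\vartheta_{r'}} .$$

So the $\mathbf d_r^\top$ span a left-invariant subspace of dimension $G$. The trace on this subspace is

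$$\sum_r\frac{1-w_r}{\vartheta_r}\ge\frac{(G-1)a}2 .$$

Hence the spectral radius of $\Pi_0\mathbf B_0^{-1}$ is at least $a/4$. For small $\sigma$, the matrix $\mathbf B\mathbf K/n$ therefore has an eigenvalue of modulus at most $5\lambda_n/a\le5\lambda_n\gamma/\lambda_1$. Pair its left eigenvector with

$$\mathbb E\alpha_T-\alpha^*=(I-\eta\mathbf B\mathbf K/n)^T(\alpha_0-\alpha^*).$$

The pairing at $T=0$ is nonzero for almost every $y$, which proves (a).

(b) Let $\mathbf K_0=\Psi\Psi^\top$. Half of the rows of $\Psi$ equal $(\cos\phi,\sin\phi)$ and half equal $(\cos\phi,-\sin\phi)$. Take $\eta=13$, uniform $\pi_t$, and $Gs\le n/2$. Since $\beta=1+\sigma$ and $\gamma=\sin^2\phi+\sigma/n$, the three terms are as small as we wish if $\phi$ is small and $m,s,n$ are suitably large.

Let $Q$ select the coordinates outside $\bigcup_rS_r$, and put $Q_{t-1}^t=Q$. Then $Q\mathbf B=Q$. The mean of $(\alpha_t-\alpha^*,\hat\alpha_t-\alpha^*)$ evolves by the matrix

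$$\begin{pmatrix}I&-\frac\eta n\mathbf B\mathbf K\\ I&-\frac\eta nQ\mathbf K\end{pmatrix}.$$

At $\sigma=0$, applying $\Psi^\top$ to both components gives a quotient map on $\mathbb R^4$. Its trace is $2-\eta(1-Gs/n)<-4$. So the matrix has an eigenvalue $\zeta$ with $|\zeta|>1$, and this persists for small $\sigma$.

A left eigenvector $(l_1,l_2)$ for $\zeta$ satisfies $l_1+l_2=\zeta l_1$, so $l_1\ne0$. Its pairing with the initial state is $\zeta l_1^\top(\alpha_0-\alpha^*)$, which is nonzero for almost every $y$. Hence the mean state is unbounded. Since $\hat\alpha_t$ is a fixed linear function of $\alpha_{t-1}$ and $\alpha_t$, the mean $\mathbb E\alpha_t$ is unbounded too. □

**Proposition 2.** Normalize $\gamma=1$. On the event (9), $P/2\preceq P_1\preceq2P$. So $P_1^{1/2}\Sigma P_1^{1/2}$ has spectrum in $[\lambda_n/2,2]$, and $\Sigma_r\preceq4P_1^{-1}$.

Repeat Steps 1, 3 and 4 of Lemma 5 with $P_1$ in place of $P$ and of every $P_r$, and with $\mu=\lambda_n/4$. Now $\mathcal E=0$, and $z=0$ because $\omega=0$. Thus Step 2 and Lemma 4 are not needed, and (22) and (23) hold with $\Theta=\iota\|u_0\|_{P_1^{-1}}$.

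Appendix A.1 then gives (5) for the flow preconditioned by $P_1$. That flow contracts at rate at least $\lambda_n/2$ in $\|\cdot\|_{P_1^{-1}}$, and this norm is equivalent to $\|\cdot\|_{P^{-1}}$. □
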